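# Uniform kernel regression with projected functional data under long memory conditions: sharp exponents and the gain from a random bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the functional kernel regression estimator when dependence is restricted only by a long memory bound on sums of covariances. Curves are compared through $p\ge2$ projection scores whose density is bounded above and below on a cube. The responses are bounded, the regression operator is Hölder of order at most one, and the kernel is $(1-t^2)^s$ on $[0,1]$, for an integer $s\ge0$. We find the exact order of the worst-case uniform risk for each deterministic bandwidth in $(0,1]$, and the best exponent attainable by any global choice of bandwidth in that range. When $p>2s+1$, a bandwidth drawn at random, independently of the data, beats every deterministic one by a power of the sample size. No data-driven rule improves its exponent. We also give a counterexample to the uniform consistency theorem of Benhenni, Hedli-Griche, Rachdi and Vieu.

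*Key words:* Functional data, Long memory process, Lower bound, Random bandwidth, Circular maximal function

## 1 Introduction

Kernel smoothing is a basic tool for regressing a real response on a curve (see Ferraty and Vieu, 2006). Its user chooses a semi-metric, a kernel and a bandwidth. The shape of the kernel is usually thought to affect only constants, and the same is thought of a change of the bandwidth by a bounded factor. This agrees with the uniform rates known for independent data (Einmahl and Mason, 2005; Ferraty et al., 2010) and for strongly mixing data (Hansen, 2008).

Regression under long memory was studied in finite dimension by Hall and Hart (1990) and Masry (2001), among others. For functional data, Benhenni et al. (2008) replaced all structural assumptions on the dependence by a bound on two sums of covariances. They stated pointwise and uniform consistency, and left rates and their optimality open. Later work treats functional designs with correlated errors (Benhenni et al., 2017), empirical processes with non-summable mixing coefficients (Deb and Mukherjee, 2024), and quadratic risk under dependent Gaussian errors (Caron Parte et al., 2026).

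The closest earlier uniform bounds come from the Fourier inversion argument of Parzen (1962), adapted to dependent data by Bierens (1983) and Andrews (1995). This argument uses only covariances, but it needs a kernel with an integrable Fourier transform. It therefore excludes the box kernel, and the radial Epanechnikov kernel from dimension three onwards.

In this paper we determine how well the estimator can perform uniformly under a covariance bound. We work with a projection semi-metric on $p\ge2$ scores, a design density bounded above and below, bounded responses, Hölder order $\beta\le1$ and memory parameter $\gamma\le1$. For the kernels $(1-t^2)^s$, three worst-case rates have to be distinguished. When $\beta=1$ they are $n^{-\gamma a+o(1)}$, with for example the following values of $a$.

| Kernel, dimension | Best deterministic bandwidth | Best global bandwidth rule | Best estimator |
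|---|---|---|---|
| Box, $p=2$ | $1/7$ | $3/19$ | $1/6$ |
| Box, $p=3$ | $1/10$ | $1/9$ | $1/8$ |
| Epanechnikov, $p=4$ | $2/21$ | $1/10$ | $1/10$ |
| Epanechnikov, $p=5$ | $1/13$ | $2/25$ | $1/12$ |

The middle exponent is attained by multiplying a suitable bandwidth by an independent uniform variable. Even an oracle that sees the sample and the regression operator cannot improve it. To our knowledge, the gain from randomization and its exact exponent are new.

A covariance bound allows the errors to align, for long periods, along the boundary of one smoothing window. They cannot align equally well for all radii at once. We measure this obstruction by a Strichartz estimate for the wave equation and, for discs in the plane, by the circular maximal theorem of Wolff (1997).

Section 2 describes the model. Section 3 contains the assumptions and the results, and Section 4 the proofs.

## 2 Problem of interest

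Fix $p\ge2$, and let $\Pi x\in\mathbb R^p$ be the first $p$ coefficients of a curve $x\in L^2[0,1]$ in a given orthonormal basis. Put
$$D=[-3,3]^p,\quad H=\Pi^{-1}(D),\quad S=\Pi^{-1}([-2,2]^p),\quad d(x,y)=|\Pi x-\Pi y|.$$
We identify a curve with its scores. Conversely, any $D$-valued process defines a process of curves in the span of the first $p$ basis functions.

We observe $n$ consecutive terms of a strictly stationary process $(X_i,Y_i)$ in $H\times\mathbb R$. The operator $r(x)=\mathbb E(Y\mid X=x)$ is estimated by
$$\widehat r_h(x)=\frac{\sum_{i=1}^n\Gamma_i(x)}{\sum_{i=1}^n\Delta_i(x)},\qquad \Delta_i(x)=K\Big(\frac{d(x,X_i)}h\Big),\quad \Gamma_i(x)=Y_i\Delta_i(x),$$
with $0/0=0$. The loss is
$$\mathcal E_n(h)=\sup_{x\in S}|\widehat r_h(x)-r(x)|.$$
As in Benhenni et al. (2008), dependence is measured by
$$Q_{n,h}(x)=\max\Big(\Big|\sum_{i\ne j}\operatorname{cov}(\Delta_i(x),\Delta_j(x))\Big|,\ \Big|\sum_{i\ne j}\operatorname{cov}(\Gamma_i(x),\Gamma_j(x))\Big|\Big),$$
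where $1\le i,j\le n$.

Let $\kappa$ be the probability density on $\mathbb R^p$ proportional to $K(|u|)$, and let $\kappa_t=t^{-p}\kappa(\cdot/t)$. For either choice of weights $w_i=1$ or $w_i=1+Y_i$, define
$$\mu=\frac1{nh^p}\sum_{i=1}^nw_i\,\delta_{X_i/h},\qquad W=\mu-\mathbb E\mu .$$

Balls $B(x,t)$ are closed, $\mathbf e$ is the first coordinate vector, and $\widehat\psi(\xi)=\int e^{-i\xi\cdot u}\psi(u)\,du$. With $O$ a uniformly distributed orthogonal matrix, we set
$$[\psi]=\sup_\xi\big(\mathbb E|\widehat\psi(O\xi)|^2\big)^{1/2}.$$
This norm is translation invariant. It satisfies $[\psi]\le\|\widehat\psi\|_\infty\le\|\psi\|_1$ and $[\psi(\cdot/h)]=h^p[\psi]$.

## 3 Main results

Fix $\beta,\gamma\in(0,1]$ and $A\ge6^p$.

*About the kernel:* for an integer $s\ge0$,
$$K(t)=(1-t^2)^s\,\mathbb 1_{[0,1]}(t). \tag{1}$$

*About the distribution:* the scores have a density $f$, and
$$A^{-1}\le f\le A\ \text{ on } D,\qquad |Y|\le1. \tag{2}$$

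*About the regression operator:*
$$|r(x)-r(y)|\le d(x,y)^\beta\quad\text{for all }x,y\in H. \tag{3}$$

*About the dependence:*
$$Q_{n,h}(x)\le A\,n^{2-\gamma}h^p\quad\text{for all } n\ge1,\ 0<h\le1,\ x\in\mathbb R^p. \tag{4}$$

For $\gamma<1$, condition (4) holds with a suitable $A$ whenever the autocorrelations of $\Delta_i(x)$ and $\Gamma_i(x)$ at lag $j$ are $O(j^{-\gamma})$, uniformly in $x$ and $h$.

Let $\mathcal P$ be the class of strictly stationary processes satisfying (2)–(4). Constants, including those in $\lesssim$ and $\asymp$, depend only on $p,s,\beta,\gamma,A$, and on $\epsilon$ where it appears.

The results are expressed through
$$\sigma=\sigma_{n,h}=n^{-\gamma/2}h^{-p},\qquad v_n(\tau)=n^{-\gamma\beta\tau/(2\beta+2p\tau)}.$$
Thus $v_n(\tau)$ is the common value of $h^\beta$ and $\sigma^\tau$ when these are equal. The two relevant values of $\tau$ are
$$\tau_1=\min\Big(1,\frac{2s+2}{p+1}\Big),\qquad
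\tau_2=\begin{cases}6/7&\text{if }(p,s)=(2,0),\\[2pt] \min\big(1,\frac{2s+2}{p}\big)&\text{otherwise.}\end{cases}$$

For $\sigma\le1$, put $\Lambda(\sigma)=\sigma^{\tau_1}$ if $p\ne2s+1$, and $\Lambda(\sigma)=\sigma\log(e/\sigma)$ if $p=2s+1$. For $\sigma>1$, put $\Lambda(\sigma)=1$. Finally, for $z\ge1$ and an arbitrary $\epsilon>0$, let
$$L(z)=\begin{cases}z^\epsilon&\text{if }(p,s)=(2,0),\\ \log(ez)&\text{if }(p,s)=(3,0)\text{ or }p=2s+2\ge4,\\ 1&\text{otherwise.}\end{cases}$$

The first lemma gives the upper bounds. The second provides the functions that attain them.

**Lemma 1** *For every process in $\mathcal P$, every $h\le1$ with $\sigma\le1$, and both choices of weights,*

(i) $\mathbb E\|\kappa*W\|_\infty\lesssim\Lambda(\sigma)$;

(ii) $\mathbb E\int_1^2\min(1,\|\kappa_t*W\|_\infty)\,dt\lesssim\sigma^{\tau_2}L(1/\sigma)$.

**Lemma 2** *For every $\sigma\in(0,1]$ there are real functions $\Psi_1,\Psi_2$, supported in $B(0,6)$, with $|\Psi_k|\le1$ and $[\Psi_k]\le\sigma$, such that*
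$$|\kappa*\Psi_1(0)|\gtrsim\Lambda(\sigma),\qquad \inf_{1\le t\le2}\ \sup_{|y|\le3}|\kappa_t*\Psi_2(y)|\gtrsim\sigma^{\tau_2}.$$

We turn these functions into processes by regime switching, a familiar source of long memory (see Diebold and Inoue, 2001). A *component* consists of:

- a measurable function $\psi$ supported in $B(0,1/4)$, with $|\psi|\le1$;
- a probability density $\lambda$ on the cube $\mathbf e+[-1/2,1/2]^p$;
- a number $q\in(0,1]$.

Its state $\eta=(\varsigma,Z,O)$ has three independent entries: a fair sign, a point with density $\lambda$, and a uniform orthogonal matrix. We write $\psi^\eta(u)=\varsigma\,\psi(O(u-Z))$. The states $\eta_i$ form the stationary chain which, at each step, is redrawn with probability $q$ and otherwise stays unchanged.

Let
$$r_0(u)=(2^{-\beta}-|u+\mathbf e|^\beta)_+ .$$
Take at most countably many components $(\psi_\ell,\lambda_\ell,q_\ell)$ with independent chains $(\eta_{\ell,i})_i$. Assume that the functions $\psi_\ell^{\eta}$ of different components have disjoint supports, whatever their states. Independently of the chains and of each other, let $X_i$ be uniform on $D$ and $\vartheta_i$ uniform on $[-1,1]$. Put
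$$Y_i=1\ \text{ if }\ \vartheta_i\le r_0(X_i)+\sum_\ell\psi_\ell^{\eta_{\ell,i}}(X_i),\qquad Y_i=-1\ \text{ otherwise}. \tag{5}$$

**Lemma 3** *The process (5) is stationary and ergodic, and its regression operator is $r_0$. It belongs to $\mathcal P$ if*
$$\sum_\ell\|\lambda_\ell\|_\infty[\psi_\ell]^2q_\ell^{-\gamma}\le4.$$

**Lemma 4** *Let $(X_i,Y_i)$, $i\le n$, be independent, with $X_i$ uniform on $D$, $Y_i=\pm1$, and any common regression function $r^*$. There is $n_0$, not depending on $r^*$, such that the following holds with probability at least $1-n^{-2}$ when $n\ge n_0$. For all $x\in S$ and all $h$ with $n^{-5/9}\le h^p\le1$,*
$$\sum_i\Delta_i(x)>0\quad\text{and}\quad|\widehat r_h(x)-\kappa_h*r^*(x)|\le n^{-1/5}.$$

We can now state the theorems. The first concerns deterministic bandwidths.

**Theorem 5** *For the kernel (1), all large $n$ and all $h\in(0,1]$,*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E_n(h)\asymp h^\beta+\Lambda(n^{-\gamma/2}h^{-p}).$$
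*The infimum over $h$ is of order $v_n(\tau_1)$ if $p\ne2s+1$, and of order $v_n(1)(\log n)^{\beta/(\beta+p)}$ if $p=2s+1$.*

The second is our main result. Its lower bound has the infimum inside the expectation, so it applies to every rule that selects a global bandwidth in $(0,1]$.

**Theorem 6** *Let $h_n=v_n(\tau_2)^{1/\beta}$, and let $U$ be uniform on $[1,2]$ and independent of the data. For the kernel (1) and all large $n$,*
$$v_n(\tau_2)\lesssim\sup_{\mathcal P}\mathbb E\inf_{0<h\le1}\mathcal E_n(h)\le\sup_{\mathcal P}\mathbb E\,\mathcal E_n(Uh_n)\lesssim v_n(\tau_2)L(n).$$

At the cost of a logarithm, one process serves for all sample sizes.

**Theorem 7** *For the kernel (1), there are an ergodic process in $\mathcal P$ and $c>0$ such that, almost surely, for all large $n$,*
$$\inf_{0<h\le1}\mathcal E_n(h)\ge\frac{c\,v_n(\tau_2)}{\log n},\qquad\text{and}\qquad \mathcal E_n(h)\ge1\ \text{ for all }\ h\le\frac{n^{-\gamma/(2p)}}{\log^2n}.$$

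For comparison, we record the rate of the best estimator.

**Proposition 8** *With the infimum taken over all estimators,*
$$\inf_{\widetilde r}\sup_{\mathcal P}\mathbb E\sup_{x\in S}|\widetilde r(x)-r(x)|\asymp v_n(1).$$

Since $\tau_2>\tau_1$ exactly when $p>2s+1$, this is the range in which randomization gains a power of $n$. The gain concerns the worst case. For a given process some deterministic bandwidth does as well, but it depends on the process. If $s=0$ or $p>2s+2$, then $\tau_2<1$, and no bandwidth rule makes the estimator minimax.

Theorem 7 also shows that Theorem 4 of Benhenni et al. (2008) is false as stated. Take $s\ge1$ and $h=n^{-a}$ with $\gamma/(2p)<a<\gamma/p$. Their hypotheses hold with $\varphi(h)=h^p$; in particular, $n^2\varphi^2(h)/Q_{n,h}(x)\ge n^\gamma h^p/A\to\infty$. Yet the uniform error is eventually at least one. Their proof multiplies a probability that tends to zero by a covering number that tends to infinity. By Theorem 5, the risk tends to zero uniformly over $\mathcal P$ if and only if $h\to0$ and $n^\gamma h^{2p}\to\infty$.

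We make no claim about semi-metrics with exponentially small ball probabilities, about bandwidths that vary with $x$, or about the smaller model in which the errors are independent of the design.

## 4 Proofs

We use four known facts.

**(F1)** With $\nu=s+(p+1)/2$ and some $c>0$,
$$\widehat\kappa(\xi)=c|\xi|^{-\nu}\cos(|\xi|-\nu\pi/2)+O(|\xi|^{-\nu-1}),\qquad|\xi|\ge1/2.$$
Indeed, $\widehat\kappa$ is a positive multiple of $|\xi|^{-p/2-s}J_{p/2+s}(|\xi|)$ (Stein and Weiss, 1971, Chapter IV).

**(F2)** For $\chi\in C_c^\infty(\mathbb R^p\setminus\{0\})$, $R>0$ and $t\in\mathbb R$, the dispersive estimate for the wave equation (see Keel and Tao, 1998) reads
$$\sup_u\Big|\int e^{i(u\cdot\xi+t|\xi|)}\chi(\xi/R)\,d\xi\Big|\le C_\chi R^p(1+R|t|)^{-(p-1)/2}.$$

**(F3)** Let $C_\delta(u,t)$ be the $\delta$-neighbourhood of the circle of centre $u$ and radius $t$ in $\mathbb R^2$. For $\epsilon>0$ and $0<\delta\le1/2$, the $L^3$ theorem of Wolff (1997) and Hölder's inequality give
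$$\int_1^2\sup_u\int_{C_\delta(u,t)}|V|\ dt\le C_\epsilon\,\delta^{1-\epsilon}\|V\|_3.$$

**(F4)** Let $P_n$ be the empirical measure of $n\ge2$ independent observations with law $P$. For a Vapnik–Chervonenkis class, with probability at least $1-n^{-2}$, every set $E$ of the class satisfies
$$|P_n(E)-P(E)|\le C\big(\sqrt{P(E)\log n/n}+\log n/n\big).$$
Here $C$ depends only on the dimension of the class (Boucheron et al., 2005, Theorem 5.1).

Sums over $R$ run over $1,2,4,\dots$

**Proof of Lemma 1.**

*Step 1: a spectral bound.* For $t\le1$, a change of variables, (2) and (4) give
$$\mathbb E\|\kappa_t*W\|_2^2=h^{-p}\int\operatorname{var}\Big(\frac1n\sum_iw_i\kappa_{th}(x-X_i)\Big)dx\lesssim h^{-p}n^{-\gamma}(th)^{-p}=\sigma^2t^{-p},$$
since the integrand vanishes outside $[-4,4]^p$. Moreover, $\widehat\kappa(\xi)\ge\cos1>1/2$ for $|\xi|\le1$. Taking $t=1/R$ and using Plancherel's identity, we obtain
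$$\mathbb E\int_{|\xi|\le R}|\widehat W(\xi)|^2d\xi\lesssim\sigma^2R^p,\qquad R\ge1. \tag{6}$$
This is the only use of (4) in the upper bounds.

Put $a=2A$. Since $\mu\ge0$ and $\mathbb E\mu$ has density at most $a$, we also have
$$W\ge-a\,du,\qquad|W|\le W+2a\,du. \tag{7}$$

*Step 2: one frequency band.* Let $P_R$ be smooth Littlewood–Paley projections summing to the identity. Their multipliers are supported in $\{R/2\le|\xi|\le2R\}$, or in $\{|\xi|\le2\}$ when $R=1$. Define
$$\omega(R)^2=\int_0^3(1+Rt)^{-(p-1)/2}dt.$$
Then $\omega$ is decreasing. Its order is $R^{-1/4}$ for $p=2$, $R^{-1/2}\sqrt{\log 2R}$ for $p=3$, and $R^{-1/2}$ for $p\ge4$.

For $V\in L^2$ we claim that
$$\sup_{1/2\le t\le3}\|\kappa_t*P_RV\|_\infty\lesssim R^{-s-1/2}\|P_RV\|_2, \tag{8}$$
$$\int_{1/2}^3\|\kappa_t*P_RV\|_\infty dt\lesssim\omega(R)R^{-s-1/2}\|P_RV\|_2. \tag{9}$$
Inequality (8) follows from Fourier inversion, (F1) and the Cauchy–Schwarz inequality. It implies (9) for $R=1$.

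For $R\ge2$, the remainder in (F1) contributes $O(R^{-s-3/2}\|P_RV\|_2)$ to (9), which is small enough. The main term is a combination of the multipliers $|\xi|^{-\nu}e^{\pm it|\xi|}$ with bounded coefficients. It therefore suffices to prove that, for $g$ supported in the band,
$$\int_{1/2}^3\sup_u\Big|\int e^{i(u\cdot\xi\pm t|\xi|)}g(\xi)\,d\xi\Big|dt\lesssim R^{p/2}\omega(R)\|g\|_2. \tag{10}$$

This is the usual duality proof of a Strichartz estimate. Choose a real $\chi$ as in (F2), equal to one on $\{1/2\le|\xi|\le2\}$. For measurable $u(t)$ and $c(t)$ with $|c(t)|\le1$, put
$$G(\xi)=\chi(\xi/R)\int_{1/2}^3c(t)e^{i(u(t)\cdot\xi\pm t|\xi|)}dt.$$
Expanding the square and applying (F2) to $\chi^2$ gives
$$\|G\|_2^2\lesssim R^p\int_{1/2}^3\int_{1/2}^3(1+R|t-t'|)^{-(p-1)/2}dt\,dt'\lesssim R^p\omega(R)^2.$$
The left side of (10) is the supremum of $|\int Gg|$ over the functions $u$ and $c$. This proves (10), and hence (9).

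*Step 3: removal of the high frequencies.* We use a majorant, as in inequalities of Erdős–Turán type (see Colzani et al., 2011). Take $\phi,\phi^+\in C_c^\infty(B(0,1))$ with integral one, such that $\phi^+\ge0$ and the moments of $\phi$ of orders $1,\dots,2s$ vanish. Write $\phi_\delta=\delta^{-p}\phi(\cdot/\delta)$, and likewise for $\phi^+$.

Let $1\le t\le2$ and $0<\delta\le1/4$. The function $\kappa_t$ is a polynomial of degree $2s$ in $B(0,t)$ and is zero outside. Hence $\kappa_t-\kappa_t*\phi_\delta$ vanishes off the shell $\{\,||u|-t|\le\delta\}$, and it is $O(\delta^s)$ on this shell. The indicator of the shell is at most
$$(\mathbb 1_{B(0,t+2\delta)}-\mathbb 1_{B(0,t-2\delta)})*\phi^+_\delta,$$
whose integral is $O(\delta)$. By (7),
$$\|\kappa_t*W\|_\infty\lesssim\delta^{s+1}+\|\kappa_t*\phi_\delta*W\|_\infty+\delta^s\sum_\pm\|\mathbb 1_{B(0,t\pm2\delta)}*\phi_\delta^+*W\|_\infty .$$

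By (6), $\mathbb E\|P_R(\phi_\delta*W)\|_2\lesssim\sigma R^{p/2}(1+R\delta)^{-p}$, and the same holds for $\phi^+$. Apply (8) or (9) to each band, taking $s=0$ for the indicators. The bands with $R>1/\delta$ form a geometric tail, and $\delta^s\le R^{-s}$ for the others. We find
$$\mathbb E\|\kappa*W\|_\infty\lesssim\delta^{s+1}+\sigma\sum_{R\le1/\delta}R^{(p-1)/2-s},$$
$$\mathbb E\int_1^2\|\kappa_t*W\|_\infty dt\lesssim\delta^{s+1}+\sigma\sum_{R\le1/\delta}\omega(R)R^{(p-1)/2-s}.$$
The choice $\delta=\sigma^{2/(p+1)}/4$ proves (i). The choice $\delta=\sigma^{2/p}/4$ proves (ii), except when $(p,s)=(2,0)$.

*Step 4: discs in the plane.* Let $(p,s)=(2,0)$. We may assume that $\sigma$ and $\epsilon$ are small. A dependent design can cluster, so we first make a Calderón–Zygmund decomposition of $W$.

Shift the dyadic grid by a uniform point of the unit square, then rotate it uniformly, independently of the data. Let $M_j$ equal $W(I)/|I|$ on each square $I$ of side $2^{-j}$.

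The squared modulus of the Fourier transform of the indicator of the unit square is $O((1+|\xi_1|)^{-2}(1+|\xi_2|)^{-2})$. Its mean on the circle of radius $\rho$ is therefore $O((1+\rho)^{-3})$. Averaging over the grid, and then using (6) on dyadic shells, gives
$$\mathbb E\|M_j\|_2^2\lesssim\mathbb E\int(1+2^{-j}|\xi|)^{-3}|\widehat W(\xi)|^2d\xi\lesssim\sigma^24^j,\qquad j\ge0. \tag{11}$$

The event $\|M_0\|_2>a$ has probability $O(\sigma^2)$ and may be discarded. Off this event,
$$T(u)=\inf\{j\ge0:M_j(u)>a\}\ge1\quad\text{for all }u.$$
Put $m_j=(M_j-M_{j-1})\mathbb 1_{\{T\ge j\}}$ and $W_j=(W-M_j)\mathbb 1_{\{T=j\}}$. For every $J$,
$$W=M_0+\sum_{j=1}^J(m_j+W_j)+(W-M_J)\mathbb 1_{\{T>J\}}. \tag{12}$$

The measure $W+a\,du$ is positive, so $-a\le M_j\le7a$ on $\{T\ge j\}$. By (7), each square $I$ of side $2^{-j}$ in this set has $|W|(I)\le9a|I|$. We also have
$$|m_j|\le8a,\qquad\|m_j\|_2\le\|M_j\|_2,\qquad|\{T=j\}|\le a^{-2}\|M_j\|_2^2. \tag{13}$$

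Evaluate (12) on a disc $B=B(u,t)$ with $1\le t\le2$. The first term is $O(\|M_0\|_2)$, whose mean is $O(\sigma)$. The last term has mass zero on each square of side $2^{-J}$, so only squares meeting the circle contribute. It is thus $O(2^{-J})$, and we let $J\to\infty$.

Suppose first that $2^j\le\sigma^{-4/7}$. The function $m_j$ has mean zero on each square of side $2^{1-j}$. Poincaré's inequality and duality give $\|P_Rm_j\|_2\lesssim\min(1,R2^{-j})\|m_j\|_2$. Summing (9) over $R$ yields
$$\int_1^2\sup_u\Big|\int_Bm_j\Big|\,dt\lesssim2^{-3j/4}\|M_j\|_2.$$
Also, $|W_j(B)|\lesssim|\{T=j\}|$. By (11) and (13), these indices contribute in expectation at most a constant times
$$\sum_{2^j\le\sigma^{-4/7}}(\sigma2^{j/4}+\sigma^24^j)\lesssim\sigma^{6/7}.$$

Suppose now that $2^j>\sigma^{-4/7}$. Again only squares meeting the circle contribute, so
$$|(m_j+W_j)(B)|\lesssim\int_{C_{2^{2-j}}(u,t)}\big(|m_j|+\mathbb 1_{\{T=j\}}\big).$$
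By (13), the integrand has $L^3$ norm $O(\|M_j\|_2^{2/3})$. By (F3) and (11), these indices contribute in expectation at most a constant times
$$\sum_{2^j>\sigma^{-4/7}}2^{-j(1-\epsilon)}(\sigma2^j)^{2/3}\lesssim\sigma^{6/7-\epsilon}.$$
This completes the proof of (ii). □

**Proof of Lemma 2.** It is enough to obtain $|\Psi_k|\lesssim1$ and $[\Psi_k]\lesssim\sigma$, and then to multiply by a small constant. The function $\sigma\mathbb 1_{B(0,2)}$ serves for both purposes when $\sigma$ is bounded away from zero. It also serves as $\Psi_2$ when $\tau_2=1$. We assume from now on that $\sigma$ is small.

*Construction of $\Psi_1$.* Let $\chi\ge0$ be smooth, radial, nonzero and supported in $\{1<|\xi|<2\}$. For a large constant $R_0$, define a real function $\Phi$ by
$$\widehat\Phi(\xi)=\sigma\cos(|\xi|-\nu\pi/2)\sum_{R_0\le R\le\sigma^{-2/(p+1)}}\chi(\xi/R).$$
Then $|\widehat\Phi|\lesssim\sigma$, and (F2) with $t=\pm1$ gives $|\Phi|\lesssim\sigma\sum R^{(p+1)/2}\lesssim1$.

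By (F1), the leading term of $\widehat\kappa\,\widehat\Phi$ contains a squared cosine. Its integral over the band $R$ is of order $\sigma R^{p-\nu}$, while the remainder contributes $O(\sigma R^{p-\nu-1})$. Hence
$$\kappa*\Phi(0)\gtrsim\sigma\sum_{R_0\le R\le\sigma^{-2/(p+1)}}R^{(p-1)/2-s}\gtrsim\Lambda(\sigma).$$
Multiply $\Phi$ by a fixed smooth function supported in $B(0,2)$ and equal to one on $B(0,1)$. This preserves all three bounds and gives $\Psi_1$.

*Construction of $\Psi_2$ when $p>2s+2$.* Let $\rho=\sigma^{-2/p}$, and let $\zeta\in C_c^\infty((0,9))$ be real and equal to one on $[1,4]$. Put $\Phi(u)=\zeta(|u|^2)e^{i\rho|u|^2}$. The Fourier transform of $e^{i\rho|u|^2}$ has constant modulus $(\pi/\rho)^{p/2}$, so $|\widehat\Phi|\lesssim\sigma$.

In polar coordinates,
$$\kappa_t*\Phi(0)=c\,t^{-p-2s}\int_0^{t^2}(t^2-v)^sv^{p/2-1}\zeta(v)e^{i\rho v}dv .$$
The amplitude vanishes near $0$ and has a zero of exact order $s$ at $t^2$. Integrating by parts $s+2$ times gives
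$$|\kappa_t*\Phi(0)|=c\,s!\,(\rho t^2)^{-s-1}+O(\rho^{-s-2})\gtrsim\sigma^{\tau_2},$$
uniformly in $t\in[1,2]$. Take $\Psi_2=\operatorname{Re}\Phi(\cdot-3\mathbf e)+\operatorname{Im}\Phi(\cdot+3\mathbf e)$. For each $t$, one of the points $y=\pm3\mathbf e$ gives the bound.

*Construction of $\Psi_2$ when $(p,s)=(2,0)$.* We use a plate of Knapp type. With $\delta=\sigma^{4/7}$, let
$$\Psi_2(u)=\operatorname{sign}(u_1)\,\mathbb 1\{|u_1|\le\delta,\ |u_2|\le\sqrt\delta/2\}.$$
Direct integration gives
$$|\widehat\Psi_2(\xi)|^2\lesssim\delta^3\min(1,\delta|\xi|)^2(1+\sqrt\delta|\xi_2|)^{-2}.$$
On the circle $|\xi|=\rho$, the squared minimum is at most $\delta\rho$, and the last factor has mean $O(1/(\rho\sqrt\delta))$. Thus $[\Psi_2]^2\lesssim\delta^{7/2}=\sigma^2$.

For $1\le t\le2$, the disc $B(t\mathbf e,t)$ lies in $\{u_1\ge0\}$ and contains $[\delta/4,\delta]\times[-\sqrt\delta/2,\sqrt\delta/2]$. Hence $\kappa_t*\Psi_2(t\mathbf e)\gtrsim\delta^{3/2}=\sigma^{6/7}$. □

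**Proof of Lemma 3.** The process is a fixed function of independent stationary mixing sequences, so it is stationary and ergodic. The function $r_0$ is supported in $B(-\mathbf e,1/2)$, and each $\psi_\ell^\eta$ in $S\cap\{u_1\ge1/4\}$. The threshold in (5) therefore lies in $[-1,1]$. It is the conditional mean of $Y_i$ given $X_i$ and the chains. Averaging over the signs gives $r=r_0$, and (2) and (3) follow.

The $\Delta_i(x)$ are independent. Let $k(u)=K(|x-u|/h)$. Given the chains, the $\Gamma_i(x)$ are independent, with means $6^{-p}\int k\,(r_0+\sum_\ell\psi_\ell^{\eta_{\ell,i}})$. So, for $i\ne j$,
$$\operatorname{cov}(\Gamma_i(x),\Gamma_j(x))=6^{-2p}\sum_\ell(1-q_\ell)^{|i-j|}\,\mathbb E\Big(\int k\psi_\ell^\eta\Big)^2 .$$
Plancherel's identity in the variable $Z$, followed by averaging over $O$, gives
$$\mathbb E\Big(\int k\psi_\ell^\eta\Big)^2\le\|\lambda_\ell\|_\infty[\psi_\ell]^2\|k\|_2^2\le\|\lambda_\ell\|_\infty[\psi_\ell]^2(2h)^p.$$
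Finally,
$$\sum_{i\ne j}(1-q)^{|i-j|}\le2n\min(n,1/q)\le2n^{2-\gamma}q^{-\gamma}.$$
Hence $Q_{n,h}(x)\le8\cdot18^{-p}n^{2-\gamma}h^p$ for all $n$, $h$ and $x$. □

**Proof of Lemma 4.** Apply (F4) to the sets $B\times\{y\}$, where $B$ is a ball and $y=\pm1$. The function $K(|x-\cdot|/h)$ is a mixture of indicators of balls of radius at most $h$. Consequently, both
$$\frac{6^p}n\sum_i\kappa_h(x-X_i)\quad\text{and}\quad\frac{6^p}n\sum_iY_i\kappa_h(x-X_i)$$
differ from their means by $O(\sqrt{\log n/(nh^p)})=O(n^{-2/9}\sqrt{\log n})$, uniformly in the stated range. Since $B(x,h)\subset D$, these means are $1$ and $\kappa_h*r^*(x)$. Taking the ratio proves the lemma. □

**Proof of Theorem 5.**

*Upper bound.* Let $th\le1$ and $x\in S$. When its denominator is positive, $1+\widehat r_{th}(x)$ is the ratio of the two values of $\kappa_t*\mu(x/h)$, and it lies in $[0,2]$. The denominator has mean at least $1/A$. By (3), the ratio of the means is within $(th)^\beta$ of $1+r(x)$. A zero denominator deviates from its mean by at least $1/A$, and the loss never exceeds $2$. Therefore
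$$\mathcal E_n(th)\le(th)^\beta+C\sum_W\min(1,\|\kappa_t*W\|_\infty), \tag{14}$$
where the sum is over the two choices of weights. For $\sigma\le1$, apply Lemma 1(i). For $\sigma>1$, the bound is trivial.

*Lower bound.* Suppose that the sample is independent with regression function $r^*=r_0+\psi^\eta$, for a fixed state $\eta$. Suppose also that the conclusion of Lemma 4 holds, and measure the loss against $r_0$. We record three consequences.

(a) If $n^{-5/9}\le h^p\le1$, then $\mathcal E_n(h)\ge ch^\beta-n^{-1/5}$. Indeed, $B(-\mathbf e,1)$ misses the support of $\psi^\eta$, and
$$r_0(-\mathbf e)-\kappa_h*r_0(-\mathbf e)=\int\kappa(u)\min(2^{-\beta},|hu|^\beta)\,du\ge ch^\beta.$$

(b) If also $h\le1/2$ and $|y|\le1/4$, then $\mathcal E_n(h)\ge|\kappa_h*\psi(y)|-n^{-1/5}$. To see this, evaluate at $x=Z+O^{-1}y$, where the window misses the support of $r_0$.

(c) If $\psi=1$ on $B(y,2b)$ and $b^p\ge n^{-5/9}$, then almost surely $\mathcal E_n(h)\ge1$ for every $h\le b$. Indeed, some $X_i$ lies in $B(Z+O^{-1}y,b)$. All responses within distance $b$ of this point equal $\varsigma$, whereas $r_0(X_i)=0$.

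If $[\psi]\le n^{-\gamma/2}$, call *basic process* the process (5) with the single component $\psi$, uniform $\lambda$ and $q=1/(4n)$. It belongs to $\mathcal P$ by Lemma 3. With probability at least $3/4$, its state is not redrawn at times $2,\dots,n$. Given this event and $\eta_1$, the sample is independent with regression function $r_0+\psi^{\eta_1}$. Thus (a)–(c) hold together with probability at least $1/2$.

Put $b_n=n^{-\gamma/(2p)}/8$, so that $b_n^p\ge n^{-5/9}$ for large $n$. There are three cases.

- If $h\le b_n$, take $\psi=\mathbb 1_{B(0,2b_n)}$. Then $[\psi]\le(4b_n)^p\le n^{-\gamma/2}/4$, and (c) applies.
- If $h>1/24$, take $\psi=0$ and use (a), since $h^\beta\gtrsim1\gtrsim\Lambda(\sigma)$.
- Otherwise take $\psi=\Psi_1(\cdot/h)$, with the parameter $\min(\sigma,1)$ in Lemma 2. Then $[\psi]\le n^{-\gamma/2}$, and (a) and (b) give $\mathcal E_n(h)\ge c(h^\beta+\Lambda(\sigma))-n^{-1/5}$.

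In the last case the error term is negligible, because $p\ge2$ implies
$$h^\beta+\Lambda(\sigma)\ge h+\min(1,n^{-1/2}h^{-p})\ge n^{-1/6}.$$
Balancing $h^\beta$ and $\Lambda(\sigma)$ gives the final assertion of the theorem. □

**Proof of Theorem 6.** For the upper bound, integrate (14) over $t\in[1,2]$ with $h=h_n$, and apply Lemma 1(ii). Here $\sigma^{\tau_2}=h_n^\beta=v_n(\tau_2)$ and $1\le1/\sigma\le n$. The middle inequality is immediate.

For the lower bound we place a copy of $\Psi_2$ at every dyadic scale. For a large integer $N$, take $\Psi_2$ with the parameter $\sigma_{N,h_N}$, and put
$$\psi_{(N)}(u)=\frac14\sum_{j\ge0}\Psi_2\Big(\frac{2^ju}{h_N}-20\mathbf e\Big)+\mathbb 1_{B(-2b_N\mathbf e,\,2b_N)}(u).$$
The $j$th term is supported in the ball $2^{-j}h_NB(20\mathbf e,6)$. These balls are disjoint from each other and from the last ball. Since $b_N\le h_N$, all of them lie in $B(0,26h_N)$. Hence $|\psi_{(N)}|\le1$, and
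$$[\psi_{(N)}]\le\frac14\sum_{j\ge0}2^{-jp}N^{-\gamma/2}+(4b_N)^p\le N^{-\gamma/2}.$$

Let $n$ be large, let $n\le N\le n^{11/10}$, and suppose that (a)–(c) hold for $\psi_{(N)}$. Note that $b_N^p\ge n^{-5/9}$, and that $n^{-1/5}$ is negligible compared with $v_N(\tau_2)\ge N^{-1/6}$. We claim that
$$\mathcal E_n(h)\ge1\ \text{ for } h\le b_N,\qquad\mathcal E_n(h)\gtrsim v_N(\tau_2)\ \text{ for all } h\le1. \tag{15}$$

The range $h\le b_N$ is covered by (c), and the range $h\ge2h_N$ by (a). For any other $h$, write $h=t2^{-j}h_N$ with $t\in[1,2]$ and $j\ge0$. If $|y|\le3$, the window of radius $h$ centred at $2^{-j}h_N(20\mathbf e+y)$ lies in the $j$th ball. Therefore
$$\kappa_h*\psi_{(N)}\big(2^{-j}h_N(20\mathbf e+y)\big)=\tfrac14\,\kappa_t*\Psi_2(y).$$
Lemma 2 and (b) now give (15).

Take $N=n$ and the basic process of $\psi_{(n)}$. Then (15) holds with probability at least $1/2$, which proves the lower bound. □

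**Proof of Theorem 7.** For $\ell\ge\ell_0$, with $\ell_0$ large, put
$$N_\ell=\lceil2^\ell\ell^{6/\gamma}\rceil,\qquad\psi_\ell=\psi_{(N_\ell)},\qquad q_\ell=\ell^{-2}2^{-\ell}.$$
Let $\lambda_\ell$ be uniform on $I_\ell\times[-1/2,1/2]^{p-1}$, where $I_\ell$ is the middle third of $[1+1/(\ell+1),\,1+1/\ell]$. Then $\|\lambda_\ell\|_\infty\le6\ell^2$.

Since $h_{N_\ell}$ decreases geometrically, the balls $B(Z_\ell,26h_{N_\ell})$ lie in disjoint slabs, whatever the states. Moreover,
$$\sum_{\ell\ge\ell_0}\|\lambda_\ell\|_\infty[\psi_\ell]^2q_\ell^{-\gamma}\le6\sum_{\ell\ge\ell_0}\ell^{2\gamma-4}\le4 .$$
By Lemma 3, the process (5) is ergodic and belongs to $\mathcal P$.

Given $n$, let $\ell=\lceil\log_2n\rceil$. Form a comparison sample from the same $X_i$ and $\vartheta_i$, using $r_0+\psi_\ell^{\eta_{\ell,1}}$ as the threshold in (5). Given $\eta_{\ell,1}$, this sample is independent. By Lemma 4 and the Borel–Cantelli lemma, it almost surely satisfies (15), with $N=N_\ell$, for all large $n$.

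The $\ell$th chain is redrawn during the times $2,\dots,2^\ell$ with probability at most $\ell^{-2}$. Almost surely, this happens for only finitely many $\ell$. When it does not happen, the true sample and the comparison sample agree on
$$B(-\mathbf e,1)\cup B(Z_{\ell,1},26h_{N_\ell}).$$
This set contains every window used in the proof of (15). Hence (15) eventually holds for the true sample too.

Finally, $N_\ell\asymp n(\log n)^{6/\gamma}$, and the exponent of $1/n$ in $v_n(\tau_2)$ is at most $\gamma/6$. Thus
$$v_{N_\ell}(\tau_2)\gtrsim v_n(\tau_2)/\log n,\qquad b_{N_\ell}\gtrsim n^{-\gamma/(2p)}(\log n)^{-3/2}.$$
Both assertions follow. □

**Proof of Proposition 8.** Let $h=v_n(1)^{1/\beta}$. Inequality (6) does not involve the kernel used for estimation. The upper bound of Theorem 5 therefore holds on the same class $\mathcal P$ for the kernel $(1-t^2)^p$, and it gives the rate $v_n(1)$.

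For the lower bound, let $\psi(u)=2^{-p}(h^\beta-|u|^\beta)_+$, so that $[\psi]\le n^{-\gamma/2}$. The supports of $r_0$ and $\psi^\eta$ are at least $3/4$ apart, and $2^{-\beta}+h^\beta\le(3/4)^\beta$ for large $n$. Hence $r_0+\psi^\eta$ satisfies (3). The independent process with this regression function, uniform design and responses $\pm1$ thus belongs to $\mathcal P$. Write $\mathbb E_\eta$ for its expectation.

Add the risk of $\widetilde r$ under the basic process of $\psi$ to its average risk under these independent processes. The sum is at least
$$\tfrac34\,\mathbb E\,\mathbb E_\eta\Big(\sup_S|\widetilde r-r_0|+\sup_S|\widetilde r-r_0-\psi^\eta|\Big)\ge\tfrac34\,2^{-p}h^\beta,$$
where the outer expectation is over $\eta$. □
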